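# Backtracking without a norm: the gradient complexity of smooth convex optimization over polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional gradient sliding method with linesearch of Nazari and Ouyang needs neither a Lipschitz constant nor an iteration count. It must still be given a Euclidean norm, and its guarantee depends on that choice. We determine the gradient complexity over polytopes when no norm is given. Let $m$ be the number of vertices, and let $\kappa$ be the infimum of $LD^2/\varepsilon$ over all Euclidean norms, where $L$ is the Lipschitz constant of the gradient and $D$ is the diameter. We give a deterministic method that knows only the vertices and $\varepsilon$, and stops with a certified $\varepsilon$-approximate solution after $O(1+(\kappa\ln^2m)^{1/3})$ gradient evaluations. The exponent $1/3$ was previously known only for a norm fixed in advance. A matching lower bound for quadratics shows that the deterministic complexity is $\Theta(\min\{\kappa,(\kappa\ln^2m)^{1/3}\})$ for large $\kappa\le m$, with no logarithmic gap. These results count gradient evaluations only, and the method is not projection-free.

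## 1 Introduction

We study the problem
$$
f^*:=\min_{x\in X}f(x),\qquad X=\operatorname{conv}\{v_1,\dots,v_m\}\subset\mathbb R^n, \tag{1}
$$
where the $m\ge2$ vertices are known and $f:\mathbb R^n\to\mathbb R$ is convex with
$$
\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|,\qquad\forall x,y\in\mathbb R^n. \tag{2}
$$
Here $\|x\|=\sqrt{x^\top Hx}$ is a Euclidean norm with an **unknown** matrix $H\succ0$, and $\|\cdot\|_*$ is its dual. A gradient evaluation returns $f(x)$ and $\nabla f(x)$. We seek $y\in X$ with $f(y)-f^*\le\varepsilon$.

Let $D$ be the diameter of $X$ in the same norm, and define
$$
C(f,X):=\inf LD^2,\qquad \kappa:=C(f,X)/\varepsilon, \tag{3}
$$
with the infimum taken over all pairs $(H,L)$ satisfying (2). This quantity is affine invariant. For a quadratic with Hessian $Q$, condition (2) means $Q\preceq LH$. Taking $H=Q+\eta I$ with $\eta\downarrow0$ gives
$$
C(f,X)=\max_{x,y\in X}(x-y)^\top Q(x-y), \tag{4}
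$$
which is the curvature constant used in the analysis of the conditional gradient (CG) method [3, 4].

To see why the norm matters, consider logistic regression over the unit $\ell_1$ ball, where $m=2n$:
$$
f(x)=\frac1J\sum_{j=1}^J\ln\left(1+e^{\langle a_j,x\rangle}\right),\qquad \|a_j\|_\infty\le1 .
$$
In the standard norm, $LD^2$ can be as large as $n$. With $H=\frac1J\sum_ja_ja_j^\top+\eta I$ we may take $L=1/4$ and $D^2\le4(1+\eta)$, so $C(f,X)\le1$. This better norm is described by a dense matrix that the gradient oracle does not supply.

The CG method needs no norm and uses $O(\kappa)$ gradients. Write $\kappa_2$ for the value of $LD^2/\varepsilon$ in the standard norm. Conditional gradient sliding (CGS) [2] uses $O(\sqrt{\kappa_2})$ gradients. Nazari and Ouyang [1] added backtracking on $L$ and a termination certificate to obtain CGS-ls, and Ouyang and Squires [5] extended this to Hölder continuous gradients. All three sliding methods depend on the chosen norm. The accelerated gradient method with the entropy prox-function on the vertex weights avoids this dependence and uses $O(\sqrt{\kappa\ln m})$ gradients [6, 7].

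In 2026 it was discovered that the exponent $1/2$ can be improved on the $\ell_1$ ball. Ouyang [8] obtained $O(\kappa_2^{1/3})$ for quadratics. Martínez-Rubio, Bullins, Guzmán and Molina [10], building on [9], and Loginov et al. [11] obtained this bound for general smooth functions, up to logarithms. Their methods are constructed from the norm in which $f$ is smooth. Methods that learn a preconditioner, such as AdaGrad [12] and multidimensional backtracking [13], are not known to attain the exponent $1/3$.

| Method | Order of the gradient bound | In the example |
|---|---|---|
| CG [3, 4] | $\kappa$ | $1/\varepsilon$ |
| CGS and CGS-ls [1, 2] | $\kappa_2^{1/2}$ | $(n/\varepsilon)^{1/2}$ |
| Entropic acceleration [6, 7] | $(\kappa\ln m)^{1/2}$ | $(\varepsilon^{-1}\ln n)^{1/2}$ |
| [10, 11], on the $\ell_1$ ball, up to logarithms | $\kappa_2^{1/3}$ | $(n/\varepsilon)^{1/3}$ |
| This paper | $(\kappa\ln^2m)^{1/3}$ | $(\varepsilon^{-1}\ln^2n)^{1/3}$ |

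We propose a backtracking method that attains the exponent $1/3$ in every Euclidean norm simultaneously, on every polytope (Corollary 1). We also prove a matching lower bound (Theorem 2). Together they show that, for $\kappa$ between an absolute constant and $m$, the worst-case number of gradient evaluations needed by deterministic methods is
$$
\Theta\left(\min\left\{\kappa,\ (\kappa\ln^2m)^{1/3}\right\}\right). \tag{5}
$$
The restriction to Euclidean norms in (3) is necessary. For functions that are smooth only in the $\ell_1$ norm, the exponent $1/2$ cannot be improved on the $\ell_1$ ball [14].

Several ingredients come from earlier work. The gap reduction scheme follows level methods [15, 16]. The treatment of nearly central cuts follows Bertsimas and Vempala [17], and our potential is a regularized, one-sided relative of the Wills functional [18]. The matrix telescoping in Lemma 2 is standard in online regression [19]. Karmarkar, O'Carroll and Sidford [20] used local norms of the entropy to amortize the learning of a matrix game. The main new ingredient is a cutting-plane center that is defined without a norm and can be analyzed in any Euclidean norm.

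## 2 Proposed Algorithm

Let $\mathcal S$ be the probability simplex in $\mathbb R^m$. We write
$$
Vq:=\sum_iq_iv_i,\qquad \ell_z(x):=f(z)+\langle\nabla f(z),x-z\rangle,\qquad \Lambda:=1+2\ln m .
$$
Suppose that $\lambda>0$ and affine functions $\phi_1,\dots,\phi_t$, called *cuts*, are given. For a positive vector $p\in\mathbb R^m$ and $u\in\mathbb R^t$, define
$$
W_t(p,u):=\min_{q\in\mathcal S}\left\{\lambda\sum_{i=1}^mq_i\ln(m^2p_iq_i)+\frac12\sum_{s=1}^t(\phi_s(Vq)-u_s)^2\right\}. \tag{6}
$$
Because of the entropy term, the minimizer $q_t(p,u)$ is unique and has positive entries. Set
$$
Z_t(p):=(2\pi)^{-t/2}\int_{u\le0}e^{-W_t(p,u)}\,du,\qquad \bar q_t(p):=\mathbb E\,q_t(p,u), \tag{7}
$$
where $u$ has density proportional to $e^{-W_t(p,u)}$ on $\{u\le0\}$. The integral is finite because $W_t$ grows quadratically in $u$.

---

**Algorithm 1** Norm-free backtracking

Choose $y_0\in X$ and let $y$ be a vertex minimizing $\ell_{y_0}$. Set $\underline f=\ell_{y_0}(y)$ and $k=2$.

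**While** $f(y)-\underline f>\varepsilon$, call Trial$(k)$, which may update $y$ and $\underline f$. If it returns failure, double $k$.

**Output** $y$.

**procedure** Trial$(k)$

Set $\Delta=(f(y)-\underline f)/4$, $\ \zeta=\underline f+\Delta$, $\ \lambda=k/\Lambda$, $\ p_0=(1/m,\dots,1/m)$, and $\phi_1=16(\ell_y-\zeta)/\Delta-2$.

For $t=1,\dots,160k$:

1. If $f(y)\le\zeta+2\Delta$, return success. If $\min_{x\in X}\max_{s\le t}\phi_s(x)>-2$, set $\underline f=\zeta$ and return success.
2. Compute the weights and the center
$$
p_t=\operatorname*{argmin}_{p\ge p_{t-1}}\{\ln Z_t(p)+\lambda\|p\|_1\},\qquad x_t=V\bar q_t(p_t). \tag{8}
$$
3. Evaluate the gradient at $z=(1-1/k)y+x_t/k$, and set $B=f(y)-\ell_z(y)$.
4. If $f(z)\le f(y)-\Delta/k-B/4$, take a *serious step*: set $y=z$ and $\phi_{t+1}=16(\ell_z-\zeta)/\Delta-2$.
5. Otherwise take a *null step*: set $d=\ell_z(x_t)-\zeta$ and $\phi_{t+1}=2(\ell_z-\zeta)/d-2$.

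If the loop ends, return failure.

**end procedure**

---

We record some properties of the algorithm. First, null steps are well defined. Convexity gives $B\ge0$, and the identity $f(z)=\ell_z(z)$ gives
$$
\ell_z(x_t)=f(y)+k(f(z)-f(y))+(k-1)B .
$$
In a null step the right side exceeds $f(y)-\Delta+(3k/4-1)B$. Since $f(y)>\zeta+2\Delta$ and $k\ge2$,
$$
d>\Delta+kB/4. \tag{9}
$$
The new cut satisfies $\phi_{t+1}(x_t)=0$. We call a cut with this property *central*.

Second, termination is certified. Each cut has the form $w(\ell_z-\zeta)-2$ with $w>0$, so the second test in step 1 implies $f>\zeta$ on $X$. Thus $\underline f\le f^*$ throughout, and the output is an $\varepsilon$-approximate solution. The gap $f(y)-\underline f$ never increases, and a successful trial reduces it from $4\Delta$ to at most $3\Delta$.

Third, the weights dominate all previous centers. The function $W_t$ is concave in $\ln p$, so the objective in (8) is strictly convex in $\ln p$. It is coercive on $\{p\ge p_{t-1}\}$ because $\ln Z_t(p)\ge\ln Z_t(p_0)-\lambda\ln(m\|p\|_\infty)$. Hence $p_t$ exists and is unique. By Danskin's theorem, $\partial W_t/\partial p_i=\lambda q_{t,i}(p,u)/p_i$. This is bounded uniformly in $u$, so we may differentiate under the integral:
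$$
\frac{\partial}{\partial p_i}\big(\ln Z_t(p)+\lambda\|p\|_1\big)=\lambda\left(1-\frac{\bar q_{t,i}(p)}{p_i}\right).
$$
At $p_t$ this derivative is nonnegative, and it vanishes whenever $p_{t,i}>p_{t-1,i}$. By induction we have, coordinatewise,
$$
\bar q_t(p_t)\le p_t,\qquad 1/m\le p_{t-1}\le p_t\le1 . \tag{10}
$$

Fourth, $Z_t$ plays the role of a volume. One may view $u_s$ as a guess for the value of $\phi_s$ at a solution. Each new cut adds a coordinate, which enlarges the volume by a factor depending on how well earlier cuts predict the new one. If this factor is near one and the cut is central, the constraint $u_t\le0$ removes a constant fraction of the volume. The unknown norm is used only in the analysis, to bound the enlargement.

Finally, the algorithm uses gradients only through the values of the functions $\ell_z$ on $X$. It is therefore affine invariant and is unchanged if we restrict $f$ to the affine hull of $X$. Step 2 uses no gradient evaluations, but it needs the vertex list and integrals of log-concave functions. We assume that it is carried out exactly.

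## 3 Theoretical analysis

The analysis starts with two lemmas about the centers (8). They hold for any $\lambda>0$ and any sequence of affine cuts.

We use two facts about a log-concave density on $\mathbb R$ with mean $\mu$ and variance $\sigma^2$. It assigns mass at least $1/e$ to $[\mu,\infty)$, and it is bounded above by $1/\sigma$ [21, Lemmas 5.4 and 5.5]. We also use Prékopa's theorem that marginals of log-concave densities are log-concave.

**Lemma 1.** *Fix $t\ge2$ and put $p=p_{t-1}$. Define $G_t$ so that $G_tZ_{t-1}(p)$ is the value obtained for $Z_t(p)$ when the constraint $u_t\le0$ is dropped from (7).*

*(a) Suppose that $\phi_t(v_i)=c_0+\sum_{s=1}^{t-1}c_s\phi_s(v_i)+r_i$ for all $i$, and let $c=(c_1,\dots,c_{t-1})$. Then*
$$
G_t\le1+\frac{\|c\|_2^2}2+\frac{\|r\|_\infty^2}{\lambda^2}+\frac1\lambda\sum_ip_ir_i^2 .
$$

*(b) We have*
$$
\ln\frac{Z_t(p)}{Z_{t-1}(p)}\le4\ln G_t-\frac14\,\mathbf 1\{\phi_t(x_{t-1})=0\}.
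$$

*Proof.* Fix $u\in\mathbb R^{t-1}$. Put $\hat q=q_{t-1}(p,u)$ and $d_s(q)=\phi_s(Vq)-\phi_s(V\hat q)$. Expand the objective defining $W_{t-1}(p,u)$ around $\hat q$. Its first-order term vanishes on $\mathcal S$, because $\hat q$ is a minimizer in the relative interior. Therefore
$$
W_t(p,(u,u_t))=W_{t-1}(p,u)+E_u\big(u_t-\phi_t(V\hat q)\big),
$$
where
$$
E_u(w):=\min_{q\in\mathcal S}\left\{\lambda\,\mathrm{KL}(q\|\hat q)+\frac12\sum_{s<t}d_s(q)^2+\frac12(d_t(q)-w)^2\right\}
$$
and $\mathrm{KL}(q\|\hat q)=\sum_iq_i\ln(q_i/\hat q_i)$. With $u$ distributed as in (7) for $t-1$ cuts,
$$
G_t=\mathbb E_u\,\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-E_u(w)}\,dw. \tag{11}
$$

(a) Let $\beta=\|r\|_\infty/\lambda$, and let $\gamma\in\mathbb R$ satisfy $|\gamma|\beta\le1$. We have $d_t=\sum_{s<t}c_sd_s+\langle r,q-\hat q\rangle$, as well as
$$
\tfrac12(d_t-w)^2\ge\gamma(w-d_t)-\tfrac12\gamma^2,\qquad \tfrac12d_s^2-\gamma c_sd_s\ge-\tfrac12\gamma^2c_s^2 .
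$$
The Gibbs variational inequality, together with $e^a\le1+a+a^2$ for $|a|\le1$, gives
$$
\lambda\,\mathrm{KL}(q\|\hat q)-\gamma\langle r,q\rangle\ge-\lambda\ln\sum_i\hat q_ie^{\gamma r_i/\lambda}\ge-\gamma\langle r,\hat q\rangle-\frac{\gamma^2}{\lambda}\sum_i\hat q_ir_i^2 .
$$
Adding these inequalities yields
$$
E_u(w)\ge\gamma w-\frac{\theta\gamma^2}2,\qquad \theta:=1+\|c\|_2^2+\frac2\lambda\sum_i\hat q_ir_i^2 .
$$
Choose $\gamma=w/\theta$ when $\beta|w|\le\theta$, and $\gamma=\operatorname{sign}(w)/\beta$ otherwise. Then
$$
\frac1{\sqrt{2\pi}}\int e^{-E_u(w)}dw\le\sqrt\theta+\frac{2\beta}{\sqrt{2\pi}}e^{-\theta/(2\beta^2)}\le\frac{1+\theta}2+\beta^2 .
$$
The last step uses $\theta\ge1$ and $e^{-1/(2\beta^2)}\le\beta$. If $\beta=0$, the exponential term is absent. Part (a) follows from (11), since $\mathbb E_u\hat q=\bar q_{t-1}(p)\le p$ by (10).

(b) The function $W_t(p,\cdot)$ is convex, being a partial minimum of a jointly convex function. Hence
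$$
\rho(w):=\frac1{G_t\sqrt{2\pi}}\,\mathbb E_u\,e^{-E_u(w-\phi_t(V\hat q))},
$$
the marginal density of the unconstrained coordinate $u_t$, is log-concave. By definition,
$$
\frac{Z_t(p)}{Z_{t-1}(p)}=G_t\int_{-\infty}^0\rho(w)\,dw. \tag{12}
$$
Let $\rho_0$ be the density of the sum of $\phi_t(V\hat q)$ and an independent standard normal variable. Its mean is $\phi_t(x_{t-1})$. Taking $q=\hat q$ shows that $E_u(w)\le w^2/2$, so $\rho_0\le G_t\rho$. In particular $g:=\ln G_t\ge0$.

By (12), the left side of (b) is at most $g$. This proves (b) unless the cut is central and $g<1/12$, which we now assume. Let $\mu$ and $\sigma^2$ be the mean and variance of $\rho$. Since $\rho_0$ has mean zero, the Cauchy–Schwarz inequality gives
$$
|\mu|=\left|\int(w-\mu)\left(\frac{\rho_0}{\rho}-1\right)\rho\,dw\right|\le\sigma\left(\int\frac{\rho_0^2}{\rho}\,dw-1\right)^{1/2}\le\sigma\sqrt{G_t-1}.
$$
The two facts stated before the lemma imply $\int_0^\infty\rho\ge1/e-\sqrt{G_t-1}$. For $g<1/12$ we also have $\sqrt{G_t-1}\le\sqrt{4g/3}\le1/9+3g$. Thus the logarithm of (12) is at most
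$$
g-\frac1e+\frac19+3g\le4g-\frac14 .\qquad\square
$$

The next lemma bounds the number of central cuts. It holds for every Euclidean norm, although the centers depend on none.

**Lemma 2.** *Fix a Euclidean norm in which $X$ has diameter $D$. Suppose that some $x^\circ\in X$ satisfies $\phi_t(x^\circ)\le-2$ for $t=1,\dots,T$, and that $\phi_1\ge-R$ on $X$. Define*
$$
\tau_t:=\min_{c\in\mathbb R^{t-1}}\left\{\|c\|_2^2+\frac{4D^2}{\lambda^2}\Big\|\nabla\phi_t-\sum_{s<t}c_s\nabla\phi_s\Big\|_*^2\right\}. \tag{13}
$$
*Then the number $N$ of central cuts among $\phi_2,\dots,\phi_T$ satisfies*
$$
\frac N4\le\lambda\Lambda+\frac T{40}+\ln(1+R)+4\sum_{t=2}^T\tau_t . \tag{14}
$$

*Proof.* Choose coordinates in which the norm is the standard one. Set
$$
a_t=\frac{2D}\lambda\nabla\phi_t,\qquad M_t=I+\sum_{s\le t}a_sa_s^\top,\qquad b_t=M_{t-1}^{-1}a_t .
$$
The minimum in (13) is attained at $c_s=\langle a_s,b_t\rangle$. For this $c$,
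$$
a_t-\sum_{s<t}c_sa_s=b_t,\qquad \tau_t=\|c\|_2^2+\|b_t\|_2^2=\langle a_t,b_t\rangle .
$$
The Sherman–Morrison formula gives
$$
\sum_{t=2}^T\frac{b_tb_t^\top}{1+\tau_t}=\sum_{t=2}^T(M_{t-1}^{-1}-M_t^{-1})\preceq I. \tag{15}
$$
Apply Lemma 1(a) with this $c$ and with $r_{t,i}=\frac{\lambda}{2D}\langle b_t,v_i-v_1\rangle$. Since $\|r_t\|_\infty\le\lambda\|b_t\|_2/2$ and $p_{t-1}\le p_T$,
$$
\ln G_t\le\ln\left(1+\tau_t+\frac1\lambda\sum_ip_{T,i}r_{t,i}^2\right)\le\tau_t+\frac1\lambda\sum_ip_{T,i}\frac{r_{t,i}^2}{1+\tau_t}.
$$
By (15), $\sum_tr_{t,i}^2/(1+\tau_t)\le\lambda^2/4$ for each $i$. Consequently
$$
4\sum_{t=2}^T\ln G_t\le4\sum_{t=2}^T\tau_t+\lambda\|p_T\|_1 . \tag{16}
$$

Let $\Psi_t=\ln Z_t(p_t)+\lambda\|p_t\|_1$. At $p=p_0$ the entropy term in (6) is nonnegative, so $W_1(p_0,u)\ge\frac12\max\{-R-u,0\}^2$. This gives $Z_1(p_0)\le1+R$, and (8) then gives $\Psi_1\le\lambda+\ln(1+R)$. For $t\ge2$, (8) implies
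$$
\Psi_t-\Psi_{t-1}\le\ln\frac{Z_t(p_{t-1})}{Z_{t-1}(p_{t-1})}.
$$
Sum over $t$ and apply Lemma 1(b) and (16). The term $\lambda\|p_T\|_1$ appears on both sides and cancels, leaving
$$
\ln Z_T(p_T)\le\lambda+\ln(1+R)+4\sum_{t=2}^T\tau_t-\frac N4 . \tag{17}
$$
For a lower bound, write $x^\circ=Vq^\circ$ and substitute $q^\circ$ in (6). Since $p_T\le1$,
$$
W_T(p_T,u)\le2\lambda\ln m+\frac12\sum_{t}(\phi_t(x^\circ)-u_t)^2 .
$$
Hence $Z_T(p_T)\ge m^{-2\lambda}\Phi(2)^T$, where $\Phi$ is the standard normal distribution function. As $\Phi(2)>0.977>e^{-1/40}$, comparison with (17) proves (14). $\square$

We can now show that backtracking stops once $k$ is large enough for some Euclidean norm.

**Theorem 1.** *Suppose that $X$ has diameter $D$ in some Euclidean norm, and that $L>0$ and $\delta\ge0$ satisfy*
$$
\|\nabla f(y)-\nabla f(z)\|_*^2\le2L\big(f(y)-\ell_z(y)+\delta\big),\qquad\forall y,z\in X. \tag{18}
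$$
*Then Trial$(k)$ succeeds whenever*
$$
\delta\le\frac\Delta k\qquad\text{and}\qquad k^3\ge\frac{4096\,\Lambda^2LD^2}{\Delta}. \tag{19}
$$

*Proof.* Suppose that the trial fails, and let $T=160k$. Neither test in step 1 is met at $t=T$. So at that time $f(y)>\zeta+2\Delta$, and the point $x^\circ$ required by Lemma 2 exists. Let $S$ and $N_0$ count the serious and null steps in the first $T-1$ iterations. By (19),
$$
\omega:=\frac{LD^2}{\lambda^2\Delta}\le\frac k{4096}.
$$
At every iteration, the cut $16(\ell_y-\zeta)/\Delta-2$ for the current $y$ is already in the list. We bound $\tau_{t+1}$ by taking $c$ in (13) to be supported on this one cut.

*Serious steps.* The value $f(y)$ starts at $\zeta+3\Delta$ and decreases by less than $\Delta$. The test in step 4 therefore gives
$$
\frac{S\Delta}k+\frac14\sum_{\rm serious}B<\Delta .
$$
Thus $S\le k-1$ and $\sum_{\rm serious}(B+\delta)\le4\Delta$. Using the coefficient $1$ and (18),
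$$
\sum_{\rm serious}\tau_{t+1}\le S+\frac{4D^2}{\lambda^2}\cdot\frac{256}{\Delta^2}\cdot2L\cdot4\Delta=S+8192\,\omega\le3k .
$$

*Null steps.* Here
$$
\nabla\phi_{t+1}=\frac\Delta{8d}\cdot\frac{16}\Delta\nabla f(y)+\frac2d\big(\nabla f(z)-\nabla f(y)\big).
$$
By (9) and (19), $d>\Delta$ and $d^2\ge\Delta^2+k\Delta B/2\ge k\Delta(B+\delta)/2$. Using the coefficient $\Delta/(8d)$,
$$
\tau_{t+1}\le\frac1{64}+\frac{32LD^2(B+\delta)}{\lambda^2d^2}\le\frac1{64}+\frac{64\,\omega}k\le\frac1{32}.
$$

*The first cut.* For $x,y\in X$, put $b=f(x)-\ell_y(x)$. Convexity and (18) give
$$
b\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le D\sqrt{2L(b+\delta)}\le LD^2+\frac{b+\delta}2 .
$$
Hence $\ell_y\ge\underline f-2LD^2-\delta$ on $X$. By (19) we may take $R=26+k^3/128$ in Lemma 2. Since $k\ge2$, this gives $\ln(1+R)\le2k$.

Every null step produces a central cut, and $T=N_0+S+1\le N_0+k$. Substituting the three estimates in (14),
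$$
\frac{N_0}4\le k+\frac{N_0+k}{40}+2k+12k+\frac{N_0}8 .
$$
It follows that $N_0<151k$ and $T<152k$, a contradiction. $\square$

**Corollary 1.** *Let $\nu\in[0,1]$. Suppose that, in some Euclidean norm, $X$ has diameter $D$ and*
$$
\|\nabla f(x)-\nabla f(y)\|_*\le M\|x-y\|^\nu,\qquad\forall x,y\in\mathbb R^n .
$$
*For $\nu=0$, $\nabla f$ may be a selection of subgradients. Then Algorithm 1 terminates with an $\varepsilon$-approximate solution after at most $2+3840K(\varepsilon)$ gradient evaluations, where*
$$
K(h):=\left(\frac{4M(64\Lambda D)^{1+\nu}}{h}\right)^{1/(1+2\nu)} .
$$
*In particular, under (2) it uses $O\big(1+(\kappa\ln^2m)^{1/3}\big)$ gradient evaluations.*

*Proof.* We use the inexact smoothness argument of [22]. For $\delta>0$, put $L=M^{2/(1+\nu)}\delta^{-(1-\nu)/(1+\nu)}$. Convexity, the Hölder condition and the weighted AM–GM inequality give, for all $x\in\mathbb R^n$,
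$$
\ell_z(x)\le f(x)\le\ell_y(x)+\frac M{1+\nu}\|x-y\|^{1+\nu}\le\ell_y(x)+\frac L2\|x-y\|^2+\delta .
$$
Maximizing $\ell_z(x)-\ell_y(x)-\frac L2\|x-y\|^2$ over $x$ yields (18). For a trial starting with gap $h=4\Delta$, choose $\delta=\Delta/k$. Condition (19) then becomes $k\ge K(h)$.

The initial gap is at most $MD^{1+\nu}$, so $K(h)\ge1$ in every trial. The gap never increases, and $k$ doubles only when $k<K(h)$. Therefore $k\le2K(h)$ in every trial.

Failed trials use distinct powers of two below $K(\varepsilon)$, so together they cost at most $320K(\varepsilon)$ evaluations. There are finitely many successful trials, because each multiplies the gap by at most $3/4$. Number them $j=0,1,\dots$ starting from the last. Trial $j$ begins with $h>(4/3)^j\varepsilon$. Since $1/(1+2\nu)\ge1/3$, their total cost is at most
$$
320K(\varepsilon)\sum_{j\ge0}(3/4)^{j/3}\le3520K(\varepsilon).
$$
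Initialization takes two evaluations. For the last assertion, take $\nu=1$. The run of the algorithm does not depend on the norm, so we may pass to the infimum in (3). $\square$

In [1] the Lipschitz condition is imposed only on the feasible set. The same algorithm covers that case at the cost of the cube root of a logarithm.

**Corollary 2.** *Suppose that $f$ is differentiable and that the inequality in (2) is assumed only for $x,y\in X$. If $\varepsilon\le LD^2$, then Algorithm 1 uses at most $2+3840(a\log_2a)^{1/3}$ gradient evaluations, where $a=2^{15}\Lambda^2LD^2/\varepsilon$.*

*Proof.* By restricting to the affine hull, we may assume that $X$ has nonempty interior. A convex function with $L$-Lipschitz gradient on an open convex set satisfies
$$
\|\nabla f(x)-\nabla f(x')\|_*^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle
$$
on that set [23]. By continuity, this inequality holds on $X$.

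Fix $y,z\in X$ and an integer $J\ge1$. Put $g_j=\nabla f(y+2^{-j}(z-y))$. The function $\chi(s)=\langle\nabla f(y+s(z-y)),z-y\rangle$ is nondecreasing, so
$$
B:=f(y)-\ell_z(y)=\int_0^1s\,d\chi(s)\ge\sum_{j=1}^J2^{-j}\big(\chi(2^{1-j})-\chi(2^{-j})\big)\ge\frac1L\sum_{j=1}^J\|g_{j-1}-g_j\|_*^2 .
$$
Therefore $\|\nabla f(z)-\nabla f(y)\|_*\le\sqrt{JLB}+2^{-J}LD$. This gives (18) with $JL$ in place of $L$ and $\delta=4^{-J}LD^2$.

Choose $J=2\log_2k$. For a trial with gap $h$, both conditions in (19) hold if $k^3/\log_2k\ge a\varepsilon/h$. Set $K(h)=((a\varepsilon/h)\log_2a)^{1/3}$. Every trial has $\varepsilon<h\le LD^2/2$, and hence $2\le K(h)\le a$. Since $k^3/\log_2k$ increases for $k\ge2$, the trial succeeds whenever $k\ge K(h)$. The counting argument of Corollary 1 completes the proof. $\square$

We draw two consequences. First, by (4), a convex quadratic with Hessian $Q$ can be minimized over the unit $\ell_1$ ball to accuracy
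$$
O\big(\max_iQ_{ii}\,\ln^2(2n)/T^3\big)
$$
with $T$ gradients. The bound in [8] has no logarithm, but it involves $\lambda_{\max}(Q)$, which can be $n$ times larger than $\max_iQ_{ii}$.

Second, the CG method reaches Wolfe gap $\varepsilon$ after $O(1+\kappa)$ gradients without any parameters [4]. Alternating its evaluations with those of Algorithm 1, and stopping at the first certificate, proves the upper bound in (5).

## 4 Lower complexity bound

We now show that both terms of (5) are necessary, including the power of the logarithm. The hard instance is a chain quadratic in the style of [24]. Its linear forms are chosen adaptively, by an extreme point argument similar to that of Beck and Fiala [25].

**Theorem 2.** *Let $C>0$, $T\ge1$ and $m>3T^2$. Consider any deterministic method that makes at most $T-1$ gradient evaluations, at arbitrary points of $\mathbb R^m$, and returns $x_T\in\mathcal S$. There is a convex quadratic $f$ with $C(f,\mathcal S)\le C$ such that*
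$$
f(x_T)-\min_{\mathcal S}f\ge\frac C{64}\min\left\{\frac1T,\ \frac{\ln^2(m/(3T^2))}{T^3}\right\}.
$$

*Proof.* We may assume that the method makes exactly $T-1$ queries $x_1,\dots,x_{T-1}$. Put
$$
\alpha=\min\left\{\frac12,\ \frac{\ln(m/(3T^2))}{2T}\right\},\qquad A_0=\{1,\dots,m\},\qquad a_0=\mathbf 1 .
$$
For $t=1,\dots,T$, once $x_t$ is known, consider the vectors $w\in[0,1]^m$ that are supported on $A_{t-1}$ and satisfy
$$
\sum_iw_i=\alpha|A_{t-1}|,\qquad\langle w,x_s\rangle=\alpha\langle\mathbf 1_{A_{t-1}},x_s\rangle\quad(s=1,\dots,t).
$$
They form a polytope containing $\alpha\mathbf 1_{A_{t-1}}$. Let $w_t$ be one of its extreme points, and define
$$
a_t=\mathbf 1_{A_{t-1}}-w_t/\alpha,\qquad A_t=\{i\in A_{t-1}:w_{t,i}=0\}.
$$
By construction,
$$
\langle a_t,x_s\rangle=0\qquad(1\le s\le t\le T). \tag{20}
$$
The objective is
$$
f(x)=\frac{C\alpha^2}{16}\sum_{t=1}^T\langle a_{t-1}-a_t,x\rangle^2 .
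$$
By (20), the terms with $t>s$ have zero value and zero gradient at $x_s$. The answer to query $s$ therefore depends only on $a_0,\dots,a_s$, so the construction is consistent.

*The optimal value.* The polytope defining $w_t$ has $t+1$ equations, so at most $t+1$ entries of $w_t$ lie in $(0,1)$. At most $\alpha|A_{t-1}|$ entries equal $1$. Thus $|A_t|\ge(1-\alpha)|A_{t-1}|-(t+1)$. Using $1-\alpha\ge e^{-2\alpha}$,
$$
|A_T|\ge e^{-2\alpha T}m-2T^2\ge T^2>0 .
$$
For $i\in A_T$ we have $a_{t,i}=1$ for all $t$. Hence $f(e_i)=0=\min_{\mathcal S}f$.

*The curvature.* Suppose that $i\in A_{t-1}\setminus A_t$. Then $a_{s,i}$ equals $1$ for $s<t$, lies in $[1-1/\alpha,1]$ for $s=t$, and equals $0$ for $s>t$. Therefore $\sum_s(a_{s-1,i}-a_{s,i})^2\le2/\alpha^2$ for every $i$. By (4) and the triangle inequality,
$$
C(f,\mathcal S)\le\frac{C\alpha^2}{8}\cdot4\cdot\frac2{\alpha^2}=C .
$$

*The error.* Since $x_T\in\mathcal S$, (20) gives $\sum_t\langle a_{t-1}-a_t,x_T\rangle=1$. The Cauchy–Schwarz inequality yields $f(x_T)\ge C\alpha^2/(16T)$, which is the stated bound. $\square$

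**Corollary 3.** *Let $m\ge2$ and $\kappa=C/\varepsilon\le m$. Suppose that a deterministic method finds an $\varepsilon$-approximate solution with at most $T-1$ gradient evaluations, for every convex quadratic with $C(f,\mathcal S)\le C$. Then*
$$
T\ge\min\left\{\frac\kappa{64},\ \frac{(\kappa\ln^2m)^{1/3}}{12}\right\}.
$$

*Proof.* If $3T^2\le m^{4/5}$, then $\ln(m/(3T^2))\ge(\ln m)/5$. Theorem 2 then gives $T\ge\kappa/64$ or $T^3\ge\kappa\ln^2m/1600$. If instead $3T^2>m^{4/5}$, we use $\ln^2m\le14m^{1/5}$ and $\kappa\le m$ to obtain $T^3>3^{-3/2}m^{6/5}\ge\kappa\ln^2m/73$. $\square$

This completes the proof of (5). We close with three observations.

First, (5) shows when the norm can be removed from the input of CGS-ls without increasing the order of its gradient bound. Given a nearly optimal norm, sliding uses $O(\sqrt\kappa)$ gradients. In the range $\kappa\le m$, a deterministic method that is not given the norm can match this exactly when $\ln m=O(\kappa^{1/4})$.

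Second, once $\ln m\ge\kappa$, the classical CG method is optimal up to a constant among deterministic methods without the norm, even for quadratics.

Finally, some questions remain open. The lower bound does not cover randomized methods, and we do not claim tightness for $\kappa>m$. We have not analyzed the arithmetic cost of approximating (8), nor tested the method numerically. A practical version would need a cheaper center that still satisfies Lemma 2.
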